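# Symmetry & Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minima of permutation-invariant objectives are often found to have very large isotropy groups. We prove that this is the generic situation for invariant functions of $d\times d$ matrices that are given by one formula for all $d$ and are strongly convex in each pair of opposite entries separately. For an open and dense set of such formulas, every bounded critical point of bounded index, in particular every bounded local minimum, is fixed by a Young subgroup $S_{d_1}\times\cdots\times S_{d_N}$ with $N$ independent of $d$. The statement fails if genericity, separate convexity or the index bound is omitted.

## 1. Introduction

Let $S_d$ act on the space $M(d,d)$ of real matrices by permuting rows and columns simultaneously. Almost every matrix has trivial isotropy group. Yet the local minima computed for invariant objectives are commonly fixed by very large subgroups [5, 20]. Such points are called *symmetry breaking* (SB), and Arjevani and Field [5] left open why minima should be SB.

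Arjevani [3] proposed genericity as the explanation. He classified the generic tangency arcs issuing from a symmetric critical point of $(\mathbb R^d,S_d)$, and exhibited arcs with large isotropy for $(M(d,d),S_d)$. This accounts for the critical points on those arcs, but does not constrain the others. For fixed $d$, no constraint exists. If $W_0$ has trivial isotropy, it is a nondegenerate minimum of $\prod_g\|W-gW_0\|_F^2$, and such a minimum survives perturbation.

We therefore choose the generic function first and the dimension afterwards. This makes sense because the invariants of a given degree stabilize as $d$ grows. With the quantifiers in this order, SB holds for all bounded local minima, whether or not they lie on an arc from a symmetric point. Section 2 states the result and Section 3 draws its consequences. Sections 4 and 5 contain the proofs.

## 2. Main results: symmetry breaking local minima

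Write $\|W\|$ for the largest modulus of an entry, and $W[I]$ for the principal submatrix on $I\subseteq[d]$.

**Definition 2.1.** A *dimension-free invariant* is a sequence $F=(h_s)_{s\ge1}$ of smooth $S_s$-invariant functions $h_s:M(s,s)\to\mathbb R$ such that
$$\|F\|_{b,k}=\sum_s s^k\max_{|\alpha|\le k}\ \max_{\|A\|\le b}|\partial^\alpha h_s(A)|<\infty\qquad\text{for all }b,k.$$
These seminorms define a Fréchet space $\mathcal F$. For every $d$, the sequence $F$ gives an invariant function on $M(d,d)$,
$$F_d(W)=\sum_{s\le d}\binom ds^{-1}\sum_{|I|=s}h_s(W[I]).$$

For a function $g$ on $M(s,s)$, let $[g]\in\mathcal F$ have the $S_s$-average of $g$ as its only nonzero term. Monomials such as $[w_{11}w_{12}^2]$ and $[w_{12}w_{23}w_{31}]$ give the orbit sums of [3], normalized as averages. We call their finite linear combinations *polynomials*. Polynomials are dense in $\mathcal F$, by truncation and the Weierstrass theorem. They are the freely symmetrized polynomials of [15]. A *compact polynomial family* is a compact subset of a finite-dimensional space of polynomials.

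**Definition 2.2.** $F$ is *elliptic* on the cube $\|W\|\le b$ if
$$\theta_b(F)=\liminf_{d\to\infty}\ \min_{\|W\|\le b}\ \lambda_{\min}\!\left(d(d-1)\,\frac{\partial^2F_d(W)}{\partial(w_{12},w_{21})^2}\right)>0 .$$
These $F$ form a set $\mathcal E_b$, which is open because $|\theta_b(F)-\theta_b(F')|\le2\|F-F'\|_{b,2}$.

Ellipticity concerns one $2\times2$ block of the Hessian and is far weaker than convexity. For example, a polynomial that is affine in each pair $(w_{ij},w_{ji})$, $i\neq j$, becomes elliptic on every cube once an arbitrarily small weight decay $\lambda[w_{12}^2]$ is added. No convexity in the diagonal entries is required.

Call two indices *twins* if their transposition fixes $W$. This is an equivalence relation. Let $\nu(W)$ be the number of its classes. If the classes have sizes $d_1,\dots,d_\nu$, the isotropy group contains $S_{d_1}\times\cdots\times S_{d_\nu}$. The *index* of a critical point is the number of negative Hessian eigenvalues. Degenerate critical points are allowed.

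Let $\mathcal O_{b,m}$ consist of those $F\in\mathcal E_b$ for which there are a neighborhood $\mathcal U$ of $F$ and an integer $N$ with the following property:

> For every $F'\in\mathcal U$ and every $d$, each critical point $W$ of $F'_d$ with $\|W\|\le b$ and index at most $m$ satisfies $\nu(W)\le N$.

**Theorem 2.3 (Generic symmetry breaking).** *For all $b>0$ and $m\ge0$, the set $\mathcal O_{b,m}$ is open and dense in $\mathcal E_b$. More generally, for every compact polynomial family $\mathcal C$, the set $\{F: F+\mathcal C\subseteq\mathcal O_{b,m}\}$ is open and dense in $\{F:F+\mathcal C\subseteq\mathcal E_b\}$.*

By compactness, one $N$ serves a whole neighborhood of $F+\mathcal C$. Section 5.3 extends the theorem to $(M(k,d),S_k\times S_d)$ and to the parameter spaces of multilayer networks. Section 5.4 shows that ellipticity, the index bound and genericity are all needed.

The closest earlier results with an exact conclusion uniform in $d$ are the degree principles for symmetric polynomials [22] and for multisymmetric polynomials [11]. These allow only a fixed number of variables per index, whereas here each index carries $2d-1$ of them. For graph limits [16], approximate block structure is known for exponential random graphs [9]. Kenyon, Radin, Ren and Sadun [14] proved that entropy maximizers under star constraints are step functions; see also [1]. Those results concern approximations or limit objects, and do not give the isotropy of finite critical points. A heuristic account of SB based on volumes in orbit space is given in [21].

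The proof has two parts. First we add an exponentially small attraction between similar rows. It is negligible at real points but dominates after analytic continuation, and this forces every limit of critical points of bounded index to have finitely many rows. Then we return to finite $d$, where an argument with the sign representation shows that almost equal rows take only boundedly many values.

The proof gives no estimate for $N$. As in [3], genericity is topological, so the theorem does not decide the question for a prescribed loss. In particular it does not cover the ReLU loss with identity target, which is nonsmooth and differently normalized.

## 3. Applications

### 3.1. The Hessian spectrum

The representation-theoretic analysis of the Hessian in [3, 4] starts from a configuration known to be symmetric. Generically, stability supplies that symmetry.

**Corollary 3.1.** *Let $F\in\mathcal O_{b,m}$. At every critical point of $F_d$ with $\|W\|\le b$ and index at most $m$, the Hessian has at most $15N^4$ distinct eigenvalues.*

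*Proof.* The Hessian commutes with a Young subgroup having at most $N$ factors. The dimension of the commutant is the number of orbits on $[d]^4$. An orbit is determined by the classes of the four indices and by one of the $15$ patterns of equalities among them. This bounds the degree of the minimal polynomial. ∎

### 3.2. Global minimization

**Corollary 3.2.** *Fix a polynomial $F\in\mathcal O_{b,0}$ with rational coefficients; such $F$ are dense in $\mathcal E_b$. If $F_d$ attains its global minimum in the cube $\|W\|\le b$, the minimum can be computed to accuracy $\epsilon$ in time polynomial in $d$ and $\log(1/\epsilon)$.*

*Proof.* It suffices to minimize over the cube in at most $(d+1)^N$ fixed point spaces, each of dimension at most $N^2+N$. The restrictions of $F_d$ have bounded degree, and their coefficients are fixed rational functions of the block sizes. Polynomial optimization in a bounded number of variables takes polynomial time [19]. ∎

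### 3.3. Tangency sets

Let $c$ be fixed by $S_d$, with diagonal entries $c_1$ and off-diagonal entries $c_2$. A point $W\ne c$ belongs to the tangency set $\mho_c(F_d)$ of [3] if $d(d-1)\nabla F_d(W)=\eta\,(W-c)$ for some *multiplier* $\eta$.

**Corollary 3.3.** *Fix $b$, $m$ and $\eta_0<\eta_1$. For an open and dense subset of $\{F:\theta_b(F)>\eta_1\}$ there is an $N$ with the following property. For all $d$ and all $S_d$-fixed $c$ with $\|c\|\le b$, every $W\in\mho_c(F_d)$ with $\|W\|\le b$, multiplier in $[\eta_0,\eta_1]$, and index at most $m$ on its Euclidean sphere about $c$, satisfies $\nu(W)\le N$.*

*Proof.* Such a $W$ is a critical point of index at most $m+1$ for
$$F-\frac\eta2\,[(w_{12}-c_2)^2]-\frac{\eta}{2(d-1)}\,[(w_{11}-c_1)^2].$$
The added terms lie in a compact polynomial family and change $\theta_b$ by $-\eta$. Apply Theorem 2.3. ∎

### 3.4. Wide networks

Let $\sigma$ be a polynomial, let the data $(x,y)$ be bounded, and let $\lambda>0$. Consider the mean-field loss
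$$\mathcal L=\mathbb E\Big(y-\frac1{d_2}\sum_{i\le d_2}a_i\,\sigma\Big(\frac1{d_1}\sum_{j\le d_1}w_{ij}\,\sigma(u_j\cdot x)\Big)\Big)^2+\frac{\lambda}{d_1d_2}\sum_{i,j}w_{ij}^2,$$
with $d_1/d_2$ in a fixed compact subset of $(0,\infty)$. Put $d=d_1+d_2$.

**Corollary 3.4.** *For every $b$ there are arbitrarily small polynomial regularizers $R$ for which, at all widths, every local minimum of $\mathcal L+R_d$ with parameters bounded by $b$ has at most $N=N(R)$ distinct neurons.*

*Proof.* In the setting of Section 5.3, regard $u_j$ and $a_i$ as diagonal entries. On expanding $\mathcal L$, the terms with a repeated summation index have coefficients $O(1/d)$. The remaining terms of the squared loss are affine in each $w_{ij}$. Thus $\mathcal L$ lies within $O(1/d)$ of an elliptic compact polynomial family, and Theorem 5.3 applies. Finitely many small widths are covered by increasing $N$. ∎

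## 4. Limits of critical points

### 4.1. Preliminaries

A *continuous matrix* is a tuple $\mathbf W=(X,\mu,a,W)$. Here $X$ is a compact metric space, $\mu$ is a probability measure of full support, $a\in C(X)$ and $W\in C(X\times X)$. Points $x_1,\dots,x_s$ determine a matrix $\mathbf W[x_1,\dots,x_s]$ with diagonal entries $a(x_i)$ and off-diagonal entries $W(x_i,x_j)$. Expectations refer to independent $\mu$-distributed points. An ordinary matrix is a continuous matrix on $[d]$ with the uniform measure.

A *profile* is a pair $r=(r^0,r(\cdot))\in\mathbb R\times C(X,\mathbb R^2)$. It describes one additional index, with diagonal entry $r^0$ and with the pair of entries $r(y)$ joining it to $y$. The point $x$ has the profile
$$r_x=\big(a(x),\ y\mapsto(W(x,y),W(y,x))\big).$$
Thus $r_x(y)=r_y(x)^\top$, where $\top$ exchanges the two coordinates. We call $\mathbf W$ *reduced* if $x\mapsto r_x$ is injective. For real or complex profiles put
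$$\|r\|_\infty=\max\big(|r^0|,\sup_y|r(y)|\big),\qquad \langle r,r'\rangle=r^0r'^0+\int r\cdot r'\,d\mu,\qquad \|r\|_2^2=\langle r,\bar r\rangle .$$
The form $\langle\cdot,\cdot\rangle$ is complex *bilinear*.

Let $\mathbf W[r;x_2,\dots,x_s]$ be the matrix whose first index has profile $r$. Let $\mathbf W[r,r',w;x_3,\dots,x_s]$ be the matrix whose first two indices have profiles $r,r'$, with $(w_{12},w_{21})=w$. For $F\in\mathcal F$ define the potentials
$$U(r)=\sum_s s\,\mathbb E\,h_s(\mathbf W[r;x_2,\dots,x_s]),$$
$$P(r,r',w)=\sum_s s(s-1)\,\mathbb E\,h_s(\mathbf W[r,r',w;x_3,\dots,x_s]).$$
For ordinary matrices define the normalized gradient $E(W)\in M(d,d)$ by
$$E_{ii}=d\,\frac{\partial F_d}{\partial w_{ii}},\qquad E_{ij}=d(d-1)\frac{\partial F_d}{\partial w_{ij}}\quad(i\ne j).$$
We use four elementary facts. Their constants depend only on a bound for the entries and on seminorms of $F$.

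**(P1)** By invariance of $h_s$, we have $P(r,r',w)=P(r',r,w^\top)$, and the gradient of $U$ with respect to $\langle\cdot,\cdot\rangle$ is
$$\nabla U(r)=\big(\partial_{r^0}U(r),\ y\mapsto\partial_wP(r,r_y,r(y))\big).$$

**(P2)** $\partial_wP$ and $\partial_w^2P$ are Lipschitz for the norm $\|r\|_2+\|r'\|_2+|w|$. Indeed, the $s$-th term evaluates $r(\cdot)$ and $r'(\cdot)$ only at $s-2$ random points.

**(P3)** If $\mathbf W,r,r',w$ are real with entries bounded by $b$, then $\partial_w^2P\succeq\theta_b(F)$. Indeed, at the random matrix $\mathbf W[r,r',w;x_3,\dots,x_d]$, the block in Definition 2.2 has as its expectation the $d$-th partial sum of the series for $\partial_w^2P$.

**(P4)** $E$ is equivariant, its derivatives of every order are bounded in the maximum norm independently of $d$, and
$$E_{ii}=\partial_{r^0}U(r_i)+O(1/d),\qquad (E_{ij},E_{ji})=\partial_wP(r_i,r_j,r_i(j))+O(1/d).$$
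Indeed, $E$ is given by the same series with sampling without replacement, and $s$ samples contain a repetition with probability at most $s^2/d$.

We call $\mathbf W$ *critical* if $\nabla U(r_x)=0$ for all $x\in X$. Its *index* is the largest dimension of a space of pairs $\mathbf V\in C(X,\mathbb C)\times C(X^2,\mathbb C)$ on which the Hermitian form
$$Q(\mathbf V)=\sum_s\mathbb E\,D^2h_s(\mathbf W[x_1,\dots,x_s])\big(\mathbf V[x_1,\dots,x_s],\overline{\mathbf V[x_1,\dots,x_s]}\big)$$
is negative definite.

We also use Gromov's embedding theorem [13, §6]: a sequence of compact metric spaces with bounded diameters, and with bounded $\epsilon$-covering numbers for each $\epsilon$, embeds isometrically into one compact metric space.

From the theory of complex spaces [12] we use the following facts. Intersections of analytic subsets are analytic, and their ideal sheaves are coherent. An analytic set is a locally finite union of irreducible components, each with connected and dense regular part. A holomorphic function on an irreducible space is constant if its modulus has a local maximum.

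### 4.2. Compactness

The convergence below is uniform over *all* indices. This matters because a few exceptional indices could destroy the bound on $\nu$.

**Lemma 4.1.** *Let $F^n\to F\in\mathcal E_b$ and $d_n\to\infty$. Let $W_n=(w^n_{ij})$ be a critical point of $F^n_{d_n}$ with $\|W_n\|\le b$ and index at most $m$. Along a subsequence there are a compact metric space $\bar X$, continuous functions $a$ on $\bar X$ and $W$ on $\bar X^2$ bounded by $b$, and maps $\phi_n:[d_n]\to\bar X$, such that:*

*(a) $\max_i|w^n_{ii}-a(\phi_ni)|\to0$ and $\max_{i\ne j}|w^n_{ij}-W(\phi_ni,\phi_nj)|\to0$;*

*(b) the images of the uniform measures converge weakly to a measure $\mu$;*

*(c) the restriction to $X=\operatorname{supp}\mu$ is a reduced critical continuous matrix for $F$, of index at most $m$.*

*Proof.* Put $\theta=\theta_b(F)$. Let $r_i$ be the profiles of $W_n$, and let $P_n$ be the pair potential of $F$ at $W_n$. For all $i,j$, equal or not, let $\Phi_n(i,j)$ minimize $P_n(r_i,r_j,\cdot)$ over $[-b,b]^2$. Then $\Phi_n(j,i)=\Phi_n(i,j)^\top$.

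If two $\theta$-strongly convex functions on a square have gradients differing by at most $\Delta$, their minimizers differ by at most $\Delta/\theta$. Hence (P2)–(P4) give $\Phi_n(i,j)=r_i(j)+o(1)$ uniformly for $i\ne j$, and
$$\varrho_n(i,i'):=|r_i^0-r_{i'}^0|+\max_j|\Phi_n(i,j)-\Phi_n(i',j)|\le C\|r_i-r_{i'}\|_2. \tag{1}$$

We claim that the pseudometrics $\varrho_n$ have bounded covering numbers. Fix $\epsilon>0$ and approximate $F$ within $\epsilon$ in $\|\cdot\|_{b,2}$ by a polynomial. Up to $O(\epsilon)$, each component of $\partial_wP_n(r,r_j,w)$ is then a sum of boundedly many terms
$$p(w)\,\big(Tu(r)\big)(j).$$
Here $p$ is a monomial, $u(r)\in L^2([d_n]^{s-2})$ is a monomial in $r^0,r(x_3),\dots,r(x_s)$, and $T:L^2([d_n]^{s-2})\to L^2([d_n])$ is an integral operator whose kernel is bounded independently of $n$. Its Hilbert–Schmidt norm is bounded, so its $k$-th singular value is $O(k^{-1/2})$. It therefore maps bounded sets to sets with covering numbers bounded independently of $n$.

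Consequently $[d_n]$ splits into boundedly many classes such that, for $i,i'$ in one class, $|r_i^0-r^0_{i'}|\le\epsilon$ and the function
$$j\mapsto\sup_{w\in[-b,b]^2}|\partial_wP_n(r_i,r_j,w)-\partial_wP_n(r_{i'},r_j,w)|$$
has $L^2$ norm $O(\epsilon)$. Strong convexity gives $\|r_i-r_{i'}\|_2=O(\epsilon)+o(1)$. The claim follows from (1).

Gromov's theorem now provides $\bar X$ and distance-preserving maps $\phi_n$. The diagonal of $W_n$ and the first component of $\Phi_n$ are $1$-Lipschitz in each variable. Extend them to functions on $\bar X$ and $\bar X^2$ with the same property, truncated at $\pm b$. The Arzelà–Ascoli theorem and weak compactness give (a) and (b).

Given $x,y\in X$, choose $i_n\ne j_n$ with $\phi_ni_n\to x$ and $\phi_nj_n\to y$. Passing to the limit in (P4) shows that the limit is critical. Passing to the limit in (1) gives $\operatorname{dist}(x,y)\le C\|r_x-r_y\|_2$, so it is reduced.

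Finally, extend any $\mathbf V$ continuously to $\bar X$ and pull it back by $\phi_n$. The Hessian of $F^n_{d_n}$ at $W_n$ in this direction converges to $Q(\mathbf V)$. So the index of the limit is at most $m$. ∎

### 4.3. Genericity and complex profiles

For interaction energies it is known that concavity at small scales, or analyticity together with a failure of positive definiteness, restricts the support of minimizers [6, 7, 8]. The next proof combines this idea with the propagation of positivity along analytic kernels, which goes back at least to FitzGerald [10].

**Proposition 4.2.** *Let $\mathcal P\subseteq\mathcal E_b$ be a compact polynomial family and let $m\ge0$. Every neighborhood of $0$ in $\mathcal F$ contains a polynomial $R$ such that each $F\in\mathcal P+R$ lies in $\mathcal E_b$ and has the following properties.*

*(A) Every reduced critical continuous matrix with entries bounded by $b$ and index at most $m$ has finite $X$.*

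*(B) If $X$ is finite, the components of the polynomial map $\nabla U$ generate an ideal of finite codimension.*

*Proof.* We may take the neighborhood to be a ball for $\|\cdot\|_{B,k}$, with $B\ge b$ and $k\ge2$. Take it so small that $\theta_b\ge\theta>0$ on $\mathcal P+R$ for all $R$ in the ball.

*Step 1: the perturbation.* Put $\beta=12B^2$ and, for $l\ge3$,
$$u_l=1-\beta^{-1}\big((w_{11}-w_{22})^2+(w_{1l}-w_{2l})^2+(w_{l1}-w_{l2})^2\big).$$
Then $0\le u_l\le1$ on the cube of size $B$. For $\omega\ge1$ let
$$\Psi=e^{-\beta\omega}\sum_{n\ge0}\frac{(\beta\omega)^n}{n!}\,[u_3\cdots u_{n+2}],$$
where the $n$-th product is a function on $M(n+2,n+2)$. Its partial derivatives of order at most $k$ are $O((n+2)^k)$ on that cube. The moments of the Poisson distribution therefore give $\|\Psi\|_{B,k}=O(\omega^{2k})$.

On any bounded complex polydisc the $n$-th product is at most $C^n$. So the series converges in $\mathcal F$, and also in the norm
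$$\|F\|_{\mathbb C}=\sum_ss^3\sup\{|h_s(A)|:A\text{ complex},\ \|A\|\le b+2\}.$$
We set
$$R=-\varepsilon\Psi'+\varepsilon'\big([w_{11}^p]+[w_{12}^p]\big),\qquad\varepsilon=e^{-\frac54\omega\rho^2},$$
with the parameters chosen in the following order.

- $\rho>0$ is fixed in Step 2, in terms of $\mathcal P$, $b$ and $\theta$.
- $\omega$ is large. In particular $\varepsilon\|\Psi\|_{B,k}$ is small.
- $\Psi'$ is a long partial sum of $\Psi$.
- $p\ge2$ exceeds the degrees of $\Psi'$ and of all members of $\mathcal P$.
- $\varepsilon'>0$ is small.

We can thus arrange that $R$ lies in the given ball and that $\|R+\varepsilon\Psi\|_{\mathbb C}\le1$.

If $X$ is finite, the component of $\nabla U$ belonging to a coordinate $\xi_j$ of the profile is $p\varepsilon'\xi_j^{p-1}$ plus terms of lower degree. This proves (B).

For (A), fix $F\in\mathcal P+R$ and a continuous matrix as in the statement. The constants below do not depend on these choices.

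*Step 2: complex estimates.* Let $\Omega$ be the convex set of complex triples $(r,r',w)$ whose entries have modulus less than $b+1$ and for which $\|\operatorname{Im}r\|_2,\|\operatorname{Im}r'\|_2<\rho$.

To compute the pair potential of $\Psi$, we sum over the positions of the two marked indices in $u_3\cdots u_{n+2}$.

- If they occupy positions $1$ and $2$, each $u_l$ has mean $1-\langle r-r',r-r'\rangle/\beta$. The contribution is $2e^{-\omega\langle r-r',r-r'\rangle}$, which *does not depend on $w$*.
- If only $r$ occupies one of these positions, the contribution is $2\beta\omega\int u\,e^{-\omega\langle r-r_y,r-r_y\rangle}d\mu(y)$. Here $u$ is a fixed quadratic polynomial in $r^0,a(y),w,r'(y)$. There is a similar term for $r'$.
- If neither does, the contribution is $(\beta\omega)^2\iint u\,u'\,e^{-\omega\|r_x-r_y\|_2^2}d\mu(x)d\mu(y)$, with two quadratic factors of the same kind.

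Since $r_y$ is real, $|e^{-\omega\langle r-r_y,r-r_y\rangle}|\le e^{\omega\rho^2}$ on $\Omega$. Hence all contributions but the first are $O(\omega^2e^{\omega\rho^2})$. The same bound holds for the Lipschitz constants, in the sense of (P2), of their first two $w$-derivatives. After multiplication by $\varepsilon$, these quantities tend to $0$ as $\omega\to\infty$.

The corresponding quantities for $F+\varepsilon\Psi$ are bounded by a multiple of $\|F+\varepsilon\Psi\|_{\mathbb C}$, by Cauchy's estimates. So there is $L\ge\theta$, *independent of $\rho$*, such that for every $\rho$ and all sufficiently large $\omega$,
$$\big|P(r,r',w)+2\varepsilon e^{-\omega\langle r-r',r-r'\rangle}\big|\le L\quad\text{on }\Omega, \tag{2}$$
and $\partial_wP$ and $\partial_w^2P$ are $L$-Lipschitz on $\Omega$. We now fix
$$\delta=\theta/(8L),\qquad\rho=\delta^2 .$$

Let $(r_1,r_1',w_1)$ be a real zero of $\partial_wP$ with entries bounded by $b$, and let $H\succeq\theta$ be the value of $\partial_w^2P$ there. Define its *box* as the set of triples in $\Omega$ with
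$$\|r-r_1\|_2<\rho,\qquad\|r'-r_1'\|_2<\rho,\qquad|w-w_1|\le2\delta .$$
In the box, $\partial_w^2P$ is within $\theta/2$ of $H$. Thus $w\mapsto w-H^{-1}\partial_wP(r,r',w)$ is a $\frac12$-contraction which moves $w_1$ by at most $\delta/4$. For each admissible $(r,r')$, the box therefore contains exactly one zero of $\partial_wP$. This zero depends holomorphically on $(r,r')$, and any two zeros in the box satisfy
$$|w-\tilde w|\le\frac1{4\delta}\big(\|r-\tilde r\|_2+\|r'-\tilde r'\|_2\big). \tag{3}$$

*Step 3: complex critical profiles.* Suppose that $X$ is infinite. Choose a non-isolated point $x_0$ and put $r_0=r_{x_0}$. In the Banach space of complex profiles, with norm $\|\cdot\|_\infty$, let
$$\mathcal D=\{r:\|r-r_0\|_\infty<\delta,\ \|r-r_0\|_2<\rho\},\qquad Z=\{r\in\mathcal D:\nabla U(r)=0\}.$$
For $r\in Z$, apply (3) in the box of $(r_0,r_y,r_0(y))$. This gives $\|r-r_0\|_\infty\le\delta/4$. It also gives $|r(y)-r(y')|\le\|r_y-r_{y'}\|_2/(4\delta)$ for $y'$ near $y$. By Arzelà–Ascoli,
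$$Z\cap\{\|r-r_0\|_2\le\rho'\}\ \text{ is compact for every }\rho'<\rho. \tag{4}$$

By (P1), the derivative of $\nabla U$ at a point of $\mathcal D$ is pointwise multiplication by the invertible matrices $\partial_w^2P$, plus an integral operator with continuous kernel, plus an operator of finite rank. It is therefore Fredholm. By Lyapunov–Schmidt reduction, $Z$ is locally an analytic subset of a finite-dimensional complex submanifold. We regard it as a reduced complex space.

Let $S=\{r_x:x\in X\}\cap\mathcal D$, and let $\hat S$ be the smallest analytic subset of $Z$ containing $S$. Since $r_0$ is not isolated in $S$, some irreducible component $Y\ni r_0$ of $\hat S$ has positive dimension. Put $Y^\circ=Y\setminus\operatorname{Sing}\hat S$.

We claim that
$$\|\operatorname{Im}r\|_2\ \text{ takes every value in }[0,0.7\rho]\text{ on }Y. \tag{5}$$
Let $\rho'=0.7\sqrt2\,\rho<\rho$. The space $Y$ is not compact, since otherwise all continuous linear functionals would be constant on it. By (4) and connectedness, $Y$ meets the sphere $\|r-r_0\|_2=\rho'$. Apply the maximum principle to $e^{-\langle r-r_0,r-r_0\rangle}$ on the compact part of $Y$ inside this sphere. It yields a point of $Y$ on the sphere where the modulus is at least $1$. There $\|\operatorname{Im}r\|_2\ge\|\operatorname{Re}r-r_0\|_2$, so $\|\operatorname{Im}r\|_2\ge0.7\rho$. Connectedness gives (5).

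*Step 4: continuation of the second variation.* Put $w_0=r_0(x_0)$, so that $w_0^\top=w_0$. For $r,r'\in\mathcal D$, let $\Phi(r,r')$ be the zero of $\partial_wP(r,r',\cdot)$ in the box of $(r_0,r_0,w_0)$, and define
$$K(r,r')=P\big(r,r',\Phi(r,r')\big).$$
This function is bounded, holomorphic and symmetric, and it commutes with complex conjugation. If $r\in Z$ and $r_y\in S$, then
$$|r(y)-w_0|\le|r(y)-r_0(y)|+|r_y(x_0)-r_0(x_0)|\le\delta/2 .$$
By uniqueness,
$$r(y)=\Phi(r,r_y). \tag{6}$$

Let $\mathcal A$ be the closed span of the point evaluations $e_r$ in the dual of the space of bounded holomorphic functions on $\mathcal D$ (compare [18]). By Cauchy's estimates, $e:\mathcal D\to\mathcal A$ is holomorphic. The formula
$$\mathcal H(e_r,e_{r'})=K(r,\overline{r'})$$
defines a Hermitian form on $\mathcal A$ of norm at most $\sup|K|$. To see the bound, apply a combination of evaluations in one variable at a time.

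Consider continuous fields $x\mapsto v_x$ of complex profiles, compactly supported in the open set $\{x:r_x\in Y^\circ\}$, with $v_x$ tangent to $Y$ at $r_x$. Let $\mathbf V$ have diagonal $v_x^0$ and off-diagonal pairs $v_x(y)+v_y(x)^\top$. A sample of $\mathbf V$ is a sum of $s$ matrices, the $i$-th supported on row and column $i$. Expanding $Q$ accordingly,
$$Q(\mathbf V)=\int D^2U(r_x)(v_x,\bar v_x)\,d\mu+\iint D^2P\Big(\big(v_x,0,v_x(y)\big),\big(0,\bar v_y,\overline{v_y(x)}^{\top}\big)\Big)\,d\mu\,d\mu ,$$
where $D^2P$ is evaluated at $(r_x,r_y,r_x(y))$.

The first integral vanishes, because $\nabla U=0$ on $Y$. Differentiating (6) along $Y$ gives $v_x(y)=D_1\Phi(r_x,r_y)v_x$. By symmetry and conjugation, $\overline{v_y(x)}^{\top}=D_2\Phi(r_x,r_y)\bar v_y$. Since $\partial_wP=0$ at these points, the second integrand equals $D_1D_2K(r_x,r_y)(v_x,\bar v_y)$. Hence
$$Q(\mathbf V)=\mathcal H(\ell_v,\ell_v),\qquad\ell_v=\int De(r_x)v_x\,d\mu(x).$$
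It follows that $\mathcal H$ has index at most $m$ on the closure $\Lambda$ of the space of all $\ell_v$. Since $\mu$ has full support, we may concentrate $v$ near any one point. So $\Lambda$ contains $De(r)v$ for all $r\in S\cap Y^\circ$ and $v\in T_rY$.

We claim that
$$e_r-e_{r_0}\in\Lambda\qquad\text{for every }r\in Y. \tag{7}$$
Let $\varphi\in\mathcal A^*$ annihilate $\Lambda$, and put $h=\varphi\circ e$. Then $d(h|_Y)=0$ on $S\cap Y^\circ$.

The singular points of $Y$, together with the critical points of $h$ on its regular part, form an analytic set. Indeed, if $g_1,\dots,g_l$ generate the ideal sheaf of $Y$ in a local model, this set is given by $\operatorname{rank}(dg_1,\dots,dg_l,dh)\le\operatorname{codim}Y$. Its union with the other components of $\hat S$ contains $S$, and so equals $\hat S$ by minimality. Thus $d(h|_Y)=0$ on $Y^\circ$, and $h$ is constant on $Y$. The Hahn–Banach theorem gives (7).

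*Step 5: too many negative directions.* Fix numbers $0.6\rho\le\sigma_1<\dots<\sigma_{m+1}\le0.7\rho$, independent of $\omega$. By (5), choose $z_j\in Y$ with $\|\operatorname{Im}z_j\|_2=\sigma_j$. By (2) and $\varepsilon e^{\omega\rho^2}\le1$,
$$M_{jl}:=\mathcal H(e_{z_j}-e_{r_0},\,e_{z_l}-e_{r_0})=-2\varepsilon\,e^{-\omega\langle z_j-\bar z_l,\,z_j-\bar z_l\rangle}+O(1),$$
with an error of at most $4L+6$.

Put $\lambda_j=\sqrt{2\varepsilon}\,e^{2\omega\sigma_j^2}$. For $j=l$ the main term is exactly $-\lambda_j^2$. For $j\ne l$ its modulus is at most
$$2\varepsilon\,e^{\omega(\sigma_j+\sigma_l)^2}=\lambda_j\lambda_l\,e^{-\omega(\sigma_j-\sigma_l)^2}.$$
Moreover $\lambda_j\to\infty$ as $\omega\to\infty$, because $4\sigma_j^2\ge1.44\rho^2>\frac54\rho^2$. Therefore $M_{jl}/(\lambda_j\lambda_l)$ tends to minus the identity matrix, uniformly in $F$ and in the continuous matrix.

For large $\omega$, the matrix $M$ is thus negative definite of size $m+1$. By (7), this contradicts the bound on the index of $\mathcal H$ on $\Lambda$. Hence $X$ is finite. ∎

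## 5. Exact symmetry in finite dimension

### 5.1. The sign representation

We use Kergin interpolation in the form given by Micchelli [17]. To $k$ points of a convex domain and a smooth function $f$, it assigns a polynomial of degree less than $k$ which agrees with $f$ at those points. This polynomial depends continuously on the points and on $f$ in the $C^{k-1}$ topology. When the points coincide, it is the Taylor polynomial. Its use for taking limits of finite sets follows [2].

**Lemma 5.1.** *Let $\Gamma:\mathbb R^e\to\mathbb R^e$ be a polynomial map, and suppose that $A=\mathbb R[\xi]/(\Gamma)$ has dimension less than $t$. Let $\xi_*\in(\mathbb R^e)^t$ be fixed by $S_t$. Suppose that smooth maps $\chi_n$ converge to $\Gamma\times\cdots\times\Gamma$ in $C^\infty$ near $\xi_*$. Then $\chi_n$ cannot vanish on free $S_t$-orbits $O_n$ converging to $\xi_*$.*

*Proof.* Suppose otherwise, and translate $\xi_*$ to $0$. Let $\Pi$ be the space of polynomials on $(\mathbb R^e)^t$ of degree less than $t!$, and let $I_n\subseteq\Pi$ consist of those vanishing on $O_n$. Then $\Pi/I_n\cong\mathbb R^{O_n}$ is the regular representation. Along a subsequence, $I_n$ converges to an invariant subspace $I$. By continuity of characters, $\Pi/I$ is again the regular representation.

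Multiply a component of $\chi_n$ by any fixed polynomial and interpolate at $O_n$. The result lies in $I_n$. In the limit, $I$ contains the Taylor truncation of every element of the ideal generated by the components of $\Gamma\times\cdots\times\Gamma$. Truncation is equivariant, so $\Pi/I$ is a quotient of the representation $A^{\otimes t}$.

The regular representation contains the sign representation. The representation $A^{\otimes t}$ does not, because $\bigwedge^tA=0$. ∎

### 5.2. Reduction at a cluster of indices

**Proposition 5.2.** *A polynomial $F\in\mathcal E_b$ with properties (A) and (B) lies in $\mathcal O_{b,m}$.*

*Proof.* Otherwise there are $F^n\to F$ and critical points $W_n$ of $F^n_{d_n}$ with $\|W_n\|\le b$, index at most $m$ and $\nu(W_n)\to\infty$. Apply Lemma 4.1, and write $d=d_n$ and $\theta=\theta_b(F)$.

By (A), $X=\{y_1,\dots,y_q\}$. Profiles on $X$ form the space $\mathbb R^e$ with $e=2q+1$. Let $\Gamma=\nabla U$. By (B), we may choose $t>\dim\mathbb R[\xi]/(\Gamma)$.

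Since $\bar X$ is compact, along a subsequence there are $t$ pairwise non-twin indices whose images under $\phi_n$ converge to a single point of $\bar X$. Renumber them $1,\dots,t$. Fix small disjoint balls about the points $y_c$, and let $J_c$ consist of the indices $j>t$ mapped into the $c$-th ball. By Lemma 4.1(b),
$$\frac{|J_c|}{d}\to\mu(y_c)>0,\qquad\frac1{|J_c|}\sum_{j\in J_c}\operatorname{dist}(\phi_nj,y_c)\to0. \tag{8}$$
Only $o(d)$ indices lie in no $J_c$.

Let $\mathcal Z_n$ be the space of matrices supported on the first $t$ rows and columns, with the maximum norm. Write $W_n=z_n+W_n'$, where $z_n\in\mathcal Z_n$ and $W'_n$ vanishes on those rows and columns. Let $E_n(z)$ be the $\mathcal Z_n$-part of the normalized gradient of $F^n_d$ at $z+W_n'$. The map $E_n$ is $S_t$-equivariant and $E_n(z_n)=0$. By Lemma 4.1(a),
$$\|gz_n-z_n\|\to0\qquad(g\in S_t). \tag{9}$$

Define $\pi:\mathcal Z_n\to(\mathbb R^e)^t$ by recording, for each $\alpha\le t$, the entry $z_{\alpha\alpha}$ and the averages of $(z_{\alpha j},z_{j\alpha})$ over the sets $J_c$. Let $\iota$ be the right inverse of $\pi$ that makes these pairs constant on each $J_c$ and sets all remaining entries to zero. Both maps are equivariant, and $\pi z_n$ converges to an $S_t$-fixed point $\xi_*$.

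*The linearization.* We claim that
$$DE_n(z_n)v=\mathcal Mv+o(\|v\|)\qquad(v\in\ker\pi). \tag{10}$$
Here $\mathcal M$ is the identity on diagonal entries. On each off-diagonal pair it acts by the corresponding $2\times2$ block of $DE_n(z_n)$. For large $n$ these blocks lie between $\theta/2$ and a constant.

Indeed, $v$ has zero diagonal. Consider the component of $DE_n(z_n)v$ at a position $(i,j)$. Samples containing a further index from $\{1,\dots,t\}$ contribute $O(\|v\|/d)$. Apart from $\mathcal Mv$, there remain at most two sums of the form
$$\frac1d\sum_{k>t,\ k\ne i,j}g_{ijk}\cdot(v_{\alpha k},v_{k\alpha}),\qquad\alpha\in\{i,j\},\ \alpha\le t .$$
The coefficient $g_{ijk}$ is a series of averages of second derivatives of the $h_s$, taken over samples containing $i,j,k$. By Lemma 4.1(a),(b), it differs uniformly by $o(1)$ from a fixed continuous function of $(\phi_ni,\phi_nj,\phi_nk)$. By (8), we may discard the $k$ lying in no $J_c$, and replace $g_{ijk}$ by a constant on each $J_c$, at a cost $o(\|v\|)$. The sum then vanishes, because $\pi v=0$. This proves (10).

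For $f\in\mathcal Z_n$, the equation $\mathcal Mv-\iota\zeta=f$ with $v\in\ker\pi$ has the unique solution
$$\zeta=-(\pi\mathcal M^{-1}\iota)^{-1}\pi\mathcal M^{-1}f,\qquad v=\mathcal M^{-1}(f+\iota\zeta).$$
This solution is $O(\|f\|)$, since $\pi\mathcal M^{-1}\iota$ is block diagonal and its blocks are averages of uniformly positive definite matrices. Together with (10) and the splitting $\mathcal Z_n=\ker\pi\oplus\operatorname{im}\iota$, this shows that the derivative of
$$\Theta_n(z,\zeta)=\big(E_n(z)-\iota\zeta,\ \pi z\big)$$
at $(z_n,0)$ has a uniformly bounded inverse.

By (P4), the inverse function theorem applies with constants independent of $n$. The map $\Theta_n$ is injective on a fixed small ball about $(z_n,0)$. For $\xi$ in a fixed invariant neighborhood of $\xi_*$, the point
$$\big(\tilde z_n(\xi),\chi_n(\xi)\big)=\Theta_n^{-1}(0,\xi)$$
lies in the concentric ball of half the radius. The derivatives of $\chi_n$ of each order are uniformly bounded.

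By (9) and injectivity, $\tilde z_n(g\pi z_n)=gz_n$ and $\chi_n(g\pi z_n)=0$ for all $g\in S_t$. If two of the $t$ components of $\pi z_n$ were equal, their transposition would therefore fix $z_n$, and hence $W_n$. The indices were chosen to exclude this. So $\chi_n$ vanishes on a free orbit converging to $\xi_*$.

*The limit of $\chi_n$.* Fix $\xi=(\xi_1,\dots,\xi_t)$, and let $\tilde r_\alpha$ be the profile of the index $\alpha\le t$ in $\tilde z_n(\xi)+W_n'$. Changing $t$ rows and columns changes the potentials by $o(1)$, and changes the other profiles by $o(1)$ in $\|\cdot\|_2$. With $P_n$ and $r_j$ as in Lemma 4.1, (P4) thus gives
$$\partial_wP_n\big(\tilde r_\alpha,r_j,\tilde r_\alpha(j)\big)=\chi_n(\xi)_{\alpha,c}+o(1)\qquad(j\in J_c). \tag{11}$$
If the ball was chosen small enough, (P2) and (P3) give $\partial_w^2P_n\succeq\theta/2$ on a cube containing all entries that occur. Hence
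$$|\tilde r_\alpha(j)-\tilde r_\alpha(k)|\le C\|r_j-r_k\|_2+o(1)\qquad(j,k\in J_c).$$
By (8) and Lemma 4.1(a), the average of the right side over $j,k\in J_c$ tends to $0$. So on each $J_c$, the function $\tilde r_\alpha$ converges in mean to its average, which is $\xi_\alpha(y_c)$.

Averaging (11) over $J_c$ now gives
$$\chi_n(\xi)_{\alpha,c}\to\partial_wP\big(\xi_\alpha,r_{y_c},\xi_\alpha(y_c)\big).$$
Likewise, the diagonal component tends to $\partial_{r^0}U(\xi_\alpha)$. Thus $\chi_n\to\Gamma\times\cdots\times\Gamma$ pointwise, and the bounds on the derivatives make the convergence $C^\infty$. This contradicts Lemma 5.1. ∎

*Proof of Theorem 2.3.* The set $\mathcal O_{b,m}$ is open by its definition. Since $\mathcal C$ is compact, both sets in the second statement are open. If $F+\mathcal C\subseteq\mathcal E_b$, approximate $F$ by a polynomial $F^0$ with the same property. Proposition 4.2, applied to $\mathcal P=F^0+\mathcal C$, gives an arbitrarily small $R$. Proposition 5.2 gives $F^0+R+\mathcal C\subseteq\mathcal O_{b,m}$. The first statement is the case $\mathcal C=\{0\}$. ∎

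### 5.3. Several layers

Fix a finite set of labels. Assign a dimension $p_\tau\ge0$ to each label, and a dimension $p_{\tau\tau'}\ge0$ to each ordered pair of labels. Given a labelling $\tau$ of $[d]$, consider arrays with
$$w_{ii}\in\mathbb R^{p_{\tau(i)}},\qquad w_{ij}\in\mathbb R^{p_{\tau(i)\tau(j)}}\quad(i\ne j).$$
The permutations preserving the labels act on these arrays. Two labels with a single nonzero dimension $p_{12}=1$ give rectangular matrices under independent row and column permutations. A chain of labels gives the parameters of a fully connected network.

In Definition 2.1, let $h_s$ depend also on the labels of its $s$ indices, invariantly under simultaneous permutation of labels and entries. Take the maximum over labellings in $\|F\|_{b,k}$, and the minimum over labellings in $\theta_b$. Twins are required to have equal labels.

**Theorem 5.3.** *Theorem 2.3 holds for labelled arrays, with $N$ independent of $d$ and of the labelling.*

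*Proof.* Points and profiles now carry labels, and (P1)–(P4) are unchanged. The preceding proofs apply with four adjustments.

1. In Lemma 4.1, define $\varrho_n$ within each label class, embed the classes separately, and let $\bar X$ be the disjoint union.
2. In $\Psi$, multiply each term by the indicator that indices $1$ and $2$ have the same label. Replace the squares in $u_l$ by sums of squares of coordinates, enlarging $\beta$ so that $0\le u_l\le1$. In $R$, sum the $p$-th powers over all coordinates.
3. In Steps 3–5 of Proposition 4.2, let $\mathcal D$ consist of profiles with the label of $x_0$. Estimate (2) is needed only for these. The Lipschitz bounds hold for all pairs of labels.
4. In Proposition 5.2 there is one map $\Gamma$ for each label. Choose $t$ larger than all the corresponding codimensions. The $t$ chosen indices eventually share a label, and for small balls so do the indices in each $J_c$. ∎

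### 5.4. Necessity of the hypotheses

**Proposition 5.4.**

1. *(Ellipticity.) For a nonempty open set of $F\in\mathcal F$ and every $d\ge2$, the function $F_d$ has a nondegenerate local minimum with $\|W\|\le2$ and trivial isotropy.*
2. *(Index.) For a nonempty open set of $F\in\mathcal E_3$ and all large $d$, the function $F_d$ has a critical point with $\|W\|\le3$ and $\nu(W)=d$.*
3. *(Genericity.) There is an $F\in\mathcal E_4$ such that $F_d$ attains its global minimum in $\|W\|\le4$, and $\nu\to\infty$ along every sequence of global minima with $d\to\infty$.*

*Proof.* (1) Take $F=[w_{11}^2]+[(w_{12}^2-1)^2]$ and $w_{ij}=\operatorname{sgn}(j-i)$. At this matrix $E=0$, and $DE$ is diagonal with entries $2$ and $8$. By (P4) and the inverse function theorem, every $F'$ near $F$ has a nearby critical point, uniformly in $d$. There $DE$ is diagonally dominant with positive diagonal, so the Hessian is positive definite. The off-diagonal signs are unchanged and define a linear order, so the isotropy is trivial.

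(2) Take
$$F=\tfrac12[w_{11}^2]+\tfrac12[w_{12}^2]-\tfrac13[w_{12}w_{23}w_{31}],$$
for which $\theta_b=1$. The symmetric circulant matrices $w_{ij}=w(i-j)$ form the fixed point space of a dihedral group, so $E$ preserves them. On this space, $E$ is the identity on the diagonal. Off the diagonal it equals $w-w*w+O(1/d)$, where $*$ is normalized convolution on $\mathbb Z/d$.

The function $w_0(k)=2\cos(2\pi k/d)$ satisfies $w_0*w_0=w_0$. The linearization $v\mapsto v-2w_0*v$ is therefore its own inverse, and has norm at most $5$. Hence, for all $F'$ near $F$ and all large $d$, there is a circulant critical point with diagonal near $0$ and off-diagonal entries within $\frac14$ of $w_0$.

Its twin classes are the cosets of a subgroup of $\mathbb Z/d$. A nontrivial subgroup contains some $k\in[d/3,d/2]$. For large $d$ we have $w_{0,-1}>1$ and $w_{k,-1}<0$, so $0$ and $k$ are not twins. The subgroup is therefore trivial.

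(3) Take $F=[w_{12}^2]+[e^{\cos(w_{11}-w_{22})}]$. Its global minima are diagonal, and by periodicity some lie in the cube. If $\mu_d$ is the empirical distribution of the diagonal modulo $2\pi$, they minimize $\sum_kc_k|\hat\mu_d(k)|^2$, where the $c_k$ are the Fourier coefficients of $e^{\cos x}$. All $c_k$ are positive. Comparison with equally spaced points shows that $\hat\mu_d(k)\to0$ for every $k\ne0$. So $\mu_d$ tends to the uniform measure, and the number of distinct diagonal entries tends to infinity. ∎

## References

[1] J. Alvarado, J. Ramon, Y. Wang, *Constrained multi-relational graphons with maximum entropy*, arXiv:2607.22383.

[2] M. Ancona, T. Letendre, *Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields*, arXiv preprint, 2023.

[3] Y. Arjevani, *Symmetry & critical points*, arXiv:2408.14445.

[4] Y. Arjevani, *Eigenvalues of the Hessian in deep learning: the origin of symmetry and its breaking*, arXiv:2610.09919.

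[5] Y. Arjevani, M. Field, *On the principle of least symmetry breaking in shallow ReLU models*, arXiv:1912.11939.

[6] D. Bilyk, A. Glazyrin, R. Matzke, J. Park, O. Vlasiuk, *Energy on spheres and discreteness of minimizing measures*, J. Funct. Anal. 280 (2021).

[7] J. A. Carrillo, A. Figalli, F. S. Patacchini, *Geometry of minimizers for the interaction energy with mildly repulsive potentials*, arXiv:1607.08660.

[8] J. A. Carrillo, R. Shu, *From radial symmetry to fractal behavior of aggregation equilibria for repulsive-attractive potentials*, arXiv:2107.05079.

[9] R. Eldan, R. Gross, *Exponential random graphs behave like mixtures of stochastic block models*, Ann. Appl. Probab. 28 (2018).

[10] C. H. FitzGerald, *Quadratic inequalities and analytic continuation*, J. Analyse Math. 31 (1977).

[11] P. Görlach, C. Riener, T. Weißer, *Deciding positivity of multisymmetric polynomials*, J. Symbolic Comput. 74 (2016).

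[12] H. Grauert, R. Remmert, *Coherent Analytic Sheaves*, Springer, 1984.

[13] M. Gromov, *Groups of polynomial growth and expanding maps*, Publ. Math. IHÉS 53 (1981).

[14] R. Kenyon, C. Radin, K. Ren, L. Sadun, *Multipodal structure and phase transitions in large constrained graphs*, J. Stat. Phys. 168 (2017).

[15] E. Levin, V. Chandrasekaran, *Any-dimensional polynomial optimization via de Finetti theorems*, arXiv:2507.15632.

[16] L. Lovász, *Large Networks and Graph Limits*, Amer. Math. Soc., 2012.

[17] C. A. Micchelli, *A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation*, Rocky Mountain J. Math. 10 (1980).

[18] J. Mujica, *Linearization of bounded holomorphic mappings on Banach spaces*, Trans. Amer. Math. Soc. 324 (1991).

[19] J. Renegar, *On the computational complexity of approximating solutions for real algebraic formulae*, SIAM J. Comput. 21 (1992).

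[20] I. Schneider, *Ubiquitous symmetry at critical points across diverse optimization landscapes*, arXiv:2506.01959.

[21] I. Schneider, *Metric rarity and the emergence of symmetry in $G$-invariant potential surfaces*, arXiv:2603.00011.

[22] V. Timofte, *On the positivity of symmetric polynomial functions. Part I*, J. Math. Anal. Appl. 284 (2003).
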